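# Horizon-Free Bayes-Optimal Control via Quantum Epistemic State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a Bayes-Adaptive Markov Decision Process (BAMDP) must remember what it has learned. The classical memory needed for near-optimal behavior grows without bound with the horizon, even for two candidate environments. We prove that quantum memory need not grow at all. Every BAMDP with $K$ candidate models has an $\varepsilon$-Bayes-optimal agent with $O(K\log(K/\varepsilon))$ qubits, whatever the horizon, the numbers of states and actions, or the separation between the models. By changing only its initial state, the same machine matches any history-dependent policy to within $\varepsilon$ in all $K$ models at once. We also show that $\Omega(K\log(1/\varepsilon))$ qubits are necessary. The main step is classical: every BAMDP has a near-optimal policy that consults its posterior only $\mathrm{poly}(K/\varepsilon)$ times and follows one of boundedly many stationary policies in between.

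## 1 Introduction

A BAMDP (Duff, 2002) turns exploration into planning by adding the agent's posterior, or epistemic state, to the physical state. For priors on $K$ models, Arumugam and Singh (2022) propose two ways to contain the cost of doing so. Their *information horizon* is the time by which every policy has identified the true model. Their *epistemic state abstraction* replaces the simplex of posteriors by a finite cover. Both pursue the idea that the cost of a BAMDP should reflect how much there is to learn, and not the length $H$ of the interaction.

Neither removes the dependence on $H$. The information horizon is infinite as soon as two models of positive prior weight allow the same transitions. The guarantee for abstraction requires on the order of $(H^2/\varepsilon)^{K-1}$ abstract states for a loss of $\varepsilon$ per step. Moreover, if the abstract state is all that the agent remembers, polynomial growth in $H$ is unavoidable (Proposition 4). Evidence can arrive in many tiny increments, and a small classical memory cannot add them up.

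We show that this obstruction disappears, for every BAMDP, when the abstract state is quantum. A rotation can add up tiny increments exactly, as Aaronson and Drucker (2011) observed for coin tosses. Control poses a further difficulty. A tester reports one answer, whereas an agent acts at every step, and reading a quantum memory disturbs it. We therefore need a near-optimal policy that almost never looks at its evidence.

Theorem 1 supplies such a policy. It looks at its posterior at most $n=\widetilde O(K^4/\varepsilon^4)$ times, so $n$ acts as an information horizon that is always finite and is known in advance. Theorem 2, our main result, implements the policy with $O(K\log(K/\varepsilon))$ qubits. Theorem 3 shows that, for small $\varepsilon$, this is optimal within a factor $O(\log K)$, and within a constant factor when $\varepsilon\le K^{-\Omega(1)}$.

## 2 Problem Formulation

For vectors in $\mathbb R^K$, we write $|q|$ for the $\ell_1$ norm and $\odot$ for the coordinatewise product. The vector $q^J$ agrees with $q$ on $J$ and is zero elsewhere. Logarithms are natural.

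### 2.1 Bayes-Adaptive Markov Decision Processes

There are finite sets of states $\mathcal S$ and actions $\mathcal A$, a start state $s_{\rm in}$, and an absorbing, reward-free state $\bot\in\mathcal S$. Each model $\theta\in\Theta=[K]$, with $K\ge2$, has transitions $T_\theta(s'\mid s,a)$ and rewards $R_\theta(s,a)\ge0$. We write $T(s'\mid s,a)$ and $R(s,a)$ for the corresponding vectors in $\mathbb R^K$.

A policy may randomize and may depend on all past states and actions. Rewards are not observed unless they are recorded in the state. Let $V^\pi_\theta$ be the expected total reward of $\pi$ from $s_{\rm in}$ in model $\theta$. For a prior $p$, the Bayes-optimal value is $V^\star(p)=\sup_\pi\sum_\theta p_\theta V_\theta^\pi$.

**Assumption 1.** In every model, every policy reaches $\bot$ almost surely from every state. The optimal value $v_\theta(s)$ of model $\theta$ from state $s$ is at most $1$.

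A finite-horizon BAMDP with rewards in $[0,1]$ takes this form once the timestep is included in the state and rewards are divided by $H$. A discounted BAMDP takes this form if each step leads to $\bot$ with probability $1-\gamma$ and rewards are multiplied by $1-\gamma$. In both cases $\varepsilon$ measures loss per step.

### 2.2 Agents with Bounded Memory

A *quantum machine of dimension $D$* has memory $\mathbb C^D$, that is, $\log_2D$ qubits. In state $s$ it applies a quantum instrument that depends only on $s$, and the outcome is its action $a$. On reaching $s'$ it applies a quantum channel that depends only on $(s,a,s')$. An *agent* is a machine together with an initial density matrix.

Nothing else is carried between steps, so classical registers count toward $D$. In the discounted case the agent has no external clock. A *classical agent* is the special case of a probabilistic automaton with $D$ states.

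## 3 Related Work

Learning with finite memory goes back to Hellman and Cover (1970) and is surveyed by Berg et al. (2024). Braverman, Garg and Woodruff (2020) and Braverman, Garg and Zamir (2021) prove that detecting a weak coin bias requires polynomially many classical states. Kutay et al. (2026) study classical memory limits in partially observable control.

The closest quantum results are those of Aaronson and Drucker (2011) and Elliott et al. (2022). The former show that a quantum automaton of fixed size can be sensitive to arbitrarily small changes in a coin's bias, and we borrow their idea of storing evidence in an angle. The latter compress the memory needed to execute a prescribed adaptive strategy and exhibit families with a growing quantum advantage. We know of no earlier horizon-independent dimension bound that holds for all BAMDPs.

Earlier ways of cutting off learning depend on how well the models can be distinguished. Chen et al. (2024) assume separation, and the bounds of Chatterjee et al. (2025) and Bordais and Raskin (2026) depend on the transition probabilities. Posterior sampling (Strens, 2000) consults the posterior infrequently, but it is not near-Bayes-optimal in general.

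Our proof uses several known ideas. Smoothing the value function of a restricted policy class, in order to compare it with all policies, is due to Krylov (1999). Laplace perturbations give multiplicative stability, as in Kalai and Vempala (2005). We also use the performance-difference identity (Kakade and Langford, 2002), phase estimation (Cleve et al., 1998), and the random-access-code argument of Nayak (1999). The new ingredient is that each smoothing *contracts* the advantage of history-dependent policies over a fixed menu of stationary ones.

## 4 An Information Horizon for Every BAMDP

Pseudocode appears in Appendix A and all proofs in Appendix B. Fix $\varepsilon\in(0,1)$ and set

$$L=\lceil C_0\log(K/\varepsilon)\rceil,\quad \delta=\frac{\varepsilon}{L},\quad \eta=\frac{\delta}{30KL},\quad \nu=\frac{\eta^2}{128},\quad \tau=\frac{\varepsilon}{10K},\quad n=\Big\lceil\frac{30K}{\tau\nu\varepsilon}\Big\rceil .$$

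Then $n=O(K^4L^4/\varepsilon^4)$. Hence a sufficiently large absolute constant $C_0$ ensures

$$L\ge400,\qquad L\ge\log(1/\tau),\qquad 12Kn\,e^{-L/2}\le\varepsilon/10. \tag{1}$$

### 4.1 Phases

We divide time into phases that each carry little information. The rule that ends a phase must not refer to the accumulated evidence, because the machine will not be able to read it.

For nonempty $J\subseteq\Theta$, define the *spread* of a nonnegative vector $z$ by

$$\mathrm{sp}_J(z)=\log\big(\max_{\theta\in J}z_\theta\big/\min_{\theta\in J}z_\theta\big),$$

with value $\infty$ if the minimum is zero. Spread is subadditive under coordinatewise products and quotients. Define the information in a step by

$$\iota_J(s,a)=\sum_{i<j\in J}h_{ij}(s,a),\qquad h_{ij}(s,a)=\sum_{s'}\Big(\sqrt{T_i(s'\mid s,a)}-\sqrt{T_j(s'\mid s,a)}\Big)^2 .$$

At each step of a *$J$-phase*, after the action is chosen, an independent coin lands heads with probability $\min\{1,\iota_J(s,a)/\nu\}$. The phase ends after the transition to $s'$ if any of the following holds:

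- the coin landed heads;
- the transition is *surprising*, meaning that $\mathrm{sp}_J(T(s'\mid s,a))>2\eta$;
- $s'=\bot$.

Let $e(s,a,s')$ be the resulting probability that this transition ends the phase.

A completed phase $\omega$ lists its states, actions and coin results. Its probability in model $\theta$ is $w^\pi(\omega)\Lambda_\theta(\omega)$, where $w^\pi$ collects the action and coin probabilities and $\Lambda_\theta$ collects the transition probabilities. Write $s_\omega$ for its last state and $\Lambda_t$ for the likelihood vector of its first $t$ transitions.

For the analysis, we split the times at which a phase is still running into *epochs*. Epoch $0$ starts at $t_0=0$. Epoch $i+1$ starts at the first running time $t_{i+1}>t_i$ with $\mathrm{sp}_J(\Lambda_{t_{i+1}}/\Lambda_{t_i})>\eta$.

**Proposition 1.** *Fix $J$, a nonterminal starting state and a policy $\pi$.*

*(a) Throughout epoch $i$ we have $\mathrm{sp}_J(\Lambda_t)\le(3i+1)\eta$. In each model $\theta\in J$, epoch $i$ is reached with probability at most $2^{-i}$.*

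*(b) Let $\Phi(q)=\sum_{i<j}\sqrt{q_iq_j}$. If $q$ has support $J$ and $\min_{\theta\in J}q_\theta\ge\tau|q|$, then*

$$\sum_\omega w^\pi(\omega)\,\Phi(q\odot\Lambda(\omega))\le\Phi(q)-\frac{\tau\nu}{6}\sum_{\omega:\,s_\omega\ne\bot}w^\pi(\omega)\,|q\odot\Lambda(\omega)| .$$

Part (a) says that the posterior hardly moves before the last transition of a phase. Part (b) limits the number of phases. These facts alone do not justify ignoring the posterior during a phase. The direct estimate loses about $\eta$ per phase, and there can be $\eta^{-2}$ phases, so it gets worse as phases get shorter.

### 4.2 Smoothed Gaps and Policy Menus

We use unnormalized beliefs $q\in[0,\infty)^K$. Call $f(s,q)$ *admissible* if $f(s,cq)=cf(s,q)$ for $c\ge0$ and

$$0\le f(s,q')-f(s,q)\le\sum_\theta(q'_\theta-q_\theta)v_\theta(s)\qquad\text{whenever }q'\ge q .$$

Such a function lies between $0$ and $|q|$, and it is $1$-Lipschitz in $q$ for the $\ell_1$ norm.

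The value of running $\pi$ for one $J$-phase, counting only the models in $J$, is

$$\mathcal P_J^\pi f(s,q)=\sum_{\theta\in J}q_\theta\,\mathbb E^\pi_\theta[\text{reward in the phase}]+\sum_\omega w^\pi(\omega)\,f\big(s_\omega,q^J\odot\Lambda(\omega)\big),$$

with value $0$ at $s=\bot$.

Let $z_1,\dots,z_K$ be independent with density $e^{-|z|/\delta}/(2\delta)$. Put $\zeta_\theta=(1-\delta^2)e^{z_\theta}$, so that $\mathbb E\zeta_\theta=1$. The smoothing operator is

$$\mathsf Mf(s,q)=\mathbb E f(s,q\odot\zeta).$$

The operators $\mathsf M$ and $\mathcal P^\pi_J$ preserve admissibility, as do suprema. For $\mathcal P_J^\pi$ this uses $\mathbb E_\theta^\pi[\text{reward in the phase}+v_\theta(s_\omega)]\le v_\theta(s)$. Bayes' rule and the perturbation both multiply $q$ coordinatewise, so

$$\mathsf M\mathcal P_J^\pi=\mathcal P_J^\pi\mathsf M. \tag{2}$$

Given $J$ and an admissible $f$, let $F=\sup_\pi\mathcal P_J^\pi f$. For $q$ supported on $J$, define the *gap* of an action by

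$$g(s,a,q)=F(s,q)-q\cdot R(s,a)-\sum_{s'}\Big[e(s,a,s')f(s',q')+(1-e(s,a,s'))F(s',q')\Big],$$

where $q'=q\odot T(s'\mid s,a)$. Gaps are nonnegative, because one may play $a$ and then continue near-optimally.

Let $j_0=\min J$. Consider the grid of vectors $\hat q$ with support $J$, with $\hat q_{j_0}=1$, and with $\log\hat q_\theta\in\eta\mathbb Z\cap[-5L,5L]$ for $\theta\in J$. For each $\hat q$, a $J$-phase in model $j_0$ with costs $\mathsf Mg(s,a,\hat q)$ is a finite transient MDP. Some deterministic stationary policy therefore minimizes its expected total cost from all states at once (Puterman, 1994). The *menu* $\mathcal M(J,f)$ contains one such policy for each $\hat q$.

Write $\mathrm{Reg}^\pi=\mathsf M(F-\mathcal P_J^\pi f)$ for the smoothed regret of $\pi$ over one phase.

**Proposition 2.** *Suppose $q$ has support $J$ and $\mathrm{sp}_J(q)\le5L$. There is $\sigma\in\mathcal M(J,f)$ such that, for every state $s$ and policy $\pi$,*

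$$\mathrm{Reg}^\pi(s,q)\ge\tfrac45\,\mathrm{Reg}^\sigma(s,q)-6e^{-L/2}|q| .$$

The policy $\sigma$ does not depend on $s$. The machine will therefore not have to remember where or when a phase began.

### 4.3 Phased Value Iteration

Set $U_0=0$. For $k=1,\dots,n$, define

$$\mathcal M_k=\big\{(J,\sigma):\ \varnothing\ne J\subseteq\Theta,\ \sigma\in\mathcal M(J,\mathsf M^iU_{k-1})\text{ for some }0\le i<L\big\},$$

$$U_k=\max_{(J,\sigma)\in\mathcal M_k}\mathcal P_J^\sigma U_{k-1}. \tag{3}$$

Each $U_k$ is admissible, and $|\mathcal M_k|\le2^KL(10L/\eta+1)^K=(K/\varepsilon)^{O(K)}$.

By Proposition 2, each smoothing divides the advantage of arbitrary policies over the menu by five, up to a negligible error. After $L$ smoothings, the advantage is much smaller than $1/n$.

**Proposition 3.** *Suppose $q$ has support $J$ and $\mathrm{sp}_J(q)\le L$. For every $k\in[n]$, state $s$ and policy $\pi$,*

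$$\mathcal P_J^\pi\mathsf M^LU_{k-1}(s,q)\le\mathsf M^LU_k(s,q)+12Ke^{-L/2}|q| .$$

**Theorem 1.** *For every prior $p$, we have $U_n(s_{\rm in},p)\ge V^\star(p)-2\varepsilon/5$. In particular, some $\varepsilon$-Bayes-optimal policy consults its posterior at most $n=\widetilde O(K^4/\varepsilon^4)$ times. In between, it follows deterministic stationary policies from a fixed set of size $(K/\varepsilon)^{O(K)}$.*

## 5 Quantum Epistemic State Abstraction

### 5.1 Compressing the Evidence of a Phase

Put $\rho=\varepsilon/(40n)$ and $N=\lceil4K/\rho^2\rceil$. Let $\phi$ project the simplex onto an $\ell_1$ cover of radius $\rho$ with at most $(3/\rho)^K$ points. This is the kind of abstraction introduced by Arumugam and Singh (2022). We apply it once per phase, so its error is incurred only $n$ times.

The machine stores classically the number $k$ of remaining phases, a cover point $\hat p$, and the current pair $(J,\sigma)\in\mathcal M_k$. It also has $K$ quantum registers of dimension $N$. Each register starts a phase in the state $|\psi_0\rangle$, where

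$$|\psi_x\rangle=N^{-1/2}\sum_{m=0}^{N-1}e^{\mathrm imx}|m\rangle .$$

On a transition that does not end the phase, register $\theta\in J$ undergoes the unitary

$$|m\rangle\mapsto\exp\Big(\mathrm im\log\frac{T_\theta(s'\mid s,a)}{T_{j_0}(s'\mid s,a)}\Big)|m\rangle. \tag{4}$$

The logarithm is finite because the transition is not surprising. The register thus holds $|\psi_{x_\theta}\rangle$, where $x_\theta$ is the exact log-likelihood ratio accumulated in the phase. Choosing actions and deciding when to stop use only the classical registers.

Suppose the transition $(s,a,s')$ ends the phase. The machine measures each register in the orthonormal basis $\{|\psi_y\rangle:y\in\frac{2\pi}N\mathbb Z\cap(-\pi,\pi]\}$ and obtains a vector $\hat x$. It normalizes

$$\hat p^J\odot e^{\hat x}\odot T(s'\mid s,a) \tag{5}$$

and applies $\phi$ to get its next cover point. If (5) is zero, it takes an arbitrary cover point. It then resets the registers and chooses its next pair by (3).

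### 5.2 A Horizon-Free Guarantee

**Theorem 2.** *For every BAMDP with $K$ models satisfying Assumption 1 and every $\varepsilon\in(0,1)$, there is a quantum machine of dimension at most $(K/\varepsilon)^{CK}$, where $C$ is an absolute constant, with the following properties.*

*(a) For every prior $p$, some initial state gives an agent with value at least $V^\star(p)-\varepsilon$.*

*(b) For every history-dependent policy $\pi$, some initial state gives an agent with value at least $V_\theta^\pi-\varepsilon$ in every model $\theta$ simultaneously.*

Part (b) involves no prior. It therefore also covers worst-case value and minimax regret over the $K$ models.

### 5.3 Limits of Compression

**Theorem 3.** *For every $K\ge2$ and $\varepsilon\in(0,1)$, there is a five-step BAMDP with $K$ models in which every $\varepsilon$-Bayes-optimal quantum agent satisfies*

$$\log D\ge\lfloor K/2\rfloor\Big(\tfrac12\log\tfrac1\varepsilon-2\Big).$$

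Known bounds for the coin problem show that Theorem 2 has no classical analogue.

**Proposition 4.** *There are BAMDPs with two models and horizon $H\to\infty$ in which every $\frac1{10}$-Bayes-optimal classical agent has $H^{\Omega(1)}$ states.*

On these instances Theorem 2 uses a constant number of qubits.

## 6 Discussion & Conclusion

For a finite set of models, both quantities studied by Arumugam and Singh (2022) have horizon-free versions. The information horizon becomes $\mathrm{poly}(K/\varepsilon)$ when it counts consultations of the posterior. The epistemic state fits in $O(K\log(K/\varepsilon))$ qubits. By Holevo's bound, the agent's memory then never holds more than that many bits of accessible information about its history.

The results concern memory alone. We do not claim that the menus can be computed efficiently. As is usual for finite-memory learning, the fixed description of the machine is not counted and its operations are exact. In particular, (4) may involve very small rotations, and we prove nothing about noise. It remains open whether the factor $\log K$ is needed at constant $\varepsilon$, and what the exact exponent of $1/\varepsilon$ is for fixed $K$.

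## Appendix A: Algorithms

**Algorithm 1: Quantum agent for a BAMDP.** The menus $\mathcal M_k$ and values $U_k$ are fixed in advance by (3).

1. Set $k=n$ and $\hat p=\phi(p)$.
2. If $k=0$, play a fixed action forever. Otherwise store a pair $(J,\sigma)\in\mathcal M_k$ attaining $U_k(s,\hat p)$ at the current state $s$, and reset all quantum registers to $|\psi_0\rangle$.
3. Play $a=\sigma(s)$ at the current state $s$, toss the coin of Section 4.1, and observe $s'$.
4. If the phase continues, apply (4) and return to line 3.
5. Otherwise measure the registers, update $\hat p$ using (5), decrease $k$ by one, and return to line 2.

The first execution of lines 1 and 2 specifies the initial state. Afterwards, everything between two actions is a single channel indexed by $(s,a,s')$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

A transition that does not end the phase has spread at most $2\eta$. Each completed epoch therefore contributes spread at most $3\eta$, and the current epoch at most $\eta$. This gives the first claim of (a).

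Fix $\theta\in J$ and work in model $\theta$. Define

$$Y_{t,j}=\sqrt{\Lambda_{t,j}/\Lambda_{t,\theta}},\qquad \Psi_t=\sum_{j\in J}(Y_{t,j}-1)^2,\qquad \iota_t=\iota_J(s_t,a_t),\qquad c_t=\min\{1,\iota_t/\nu\}.$$

Condition on the past, the action and the coin at time $t$. Then

$$\mathbb EY_{t+1,j}=Y_{t,j}\big(1-h_{\theta j}(s_t,a_t)/2\big),\qquad \mathbb EY_{t+1,j}^2\le Y_{t,j}^2 .$$

During epoch $0$ we have $Y_{t,j}\le2$. The conditional expected increase of $\Psi$ is therefore at most $2\iota_t$.

Let $t^*$ be the last time in epoch $0$. Say that the phase *escapes* if $\mathrm{sp}_J(\Lambda_{t^*+1})>\eta$. In that case some $j$ has $|\log Y_{t^*+1,j}|>\eta/4$, so

$$\Psi_{t^*+1}\ge(1-e^{-\eta/4})^2\ge\eta^2/25\ge4\nu. \tag{6}$$

**Part (a).** Stop $\Psi$ at $t^*$ if the coin at $t^*$ is heads, and at $t^*+1$ otherwise. The stopped value has expectation at most

$$2\,\mathbb E\sum_{t\le t^*}(1-c_t)\iota_t\le2\nu\,\mathbb E\sum_{t\le t^*}c_t\le2\nu .$$

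The first inequality uses $(1-c_t)\iota_t\le\nu c_t$. The second holds because a phase contains at most one head.

Reaching epoch $1$ requires both tails at $t^*$ and an escape. By (6) and Markov's inequality, this has probability at most $1/2$. The stopping rule is memoryless, so the same argument applies from the start of every epoch.

**Part (b).** Let $I_\theta=\mathbb E_\theta\sum_{t\le t^*}\iota_t$. Then $\mathbb E_\theta\Psi_{t^*+1}\le2I_\theta$, so by (6) an escape has probability at most $I_\theta/(2\nu)$. A head during epoch $0$ has probability at most $I_\theta/\nu$.

A surprising transition in epoch $0$ forces an escape. Hence a phase that ends away from $\bot$ must have an escape or a head in epoch $0$, and

$$\mathbb P_\theta(s_\omega\ne\bot)\le3I_\theta/(2\nu). \tag{7}$$

For any nonnegative vector $r$ supported on $J$,

$$\sum_{s'}\Phi\big(r\odot T(s'\mid s,a)\big)=\Phi(r)-\tfrac12\sum_{i<j\in J}\sqrt{r_ir_j}\,h_{ij}(s,a).$$

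During epoch $0$, every coordinate in $J$ of $r=q\odot\Lambda_t$ is at least $\tau|q|e^{-\eta}\Lambda_{t,\theta}\ge\tau|q|\Lambda_{t,\theta}/2$. Sum the identity over the running histories, weighted by $w^\pi$, and keep only the decrements from epoch $0$. By (7), the total decrease of $\Phi$ is at least

$$\frac{\tau|q|}4I_\theta\ge\frac{\tau\nu}6|q|\,\mathbb P_\theta(s_\omega\ne\bot).$$

This holds for every $\theta\in J$. Averaging with weights $q_\theta/|q|$ proves (b). ∎

### B.2 Proof of Proposition 2

By homogeneity, assume $q_{j_0}=1$. Choose a grid point $\hat q$ whose logarithm is within $\eta$ of $\log q$ in every coordinate of $J$. Let $\sigma$ be its menu policy. Define

$$G(s,a)=\mathsf Mg(s,a,\hat q),\qquad C^\pi=\mathbb E^\pi_{j_0}\sum_tG(s_t,a_t),$$

where the sum runs over the steps of a phase started at $s$. By the choice of $\sigma$, we have $C^\sigma\le C^\pi$.

Telescoping the definition of $g$ gives

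$$F(s,q)-\mathcal P^\pi_Jf(s,q)=\mathbb E^\pi_{j_0}\sum_tg(s_t,a_t,q_t),\qquad q_t=q\odot\Lambda_t/\Lambda_{t,j_0}.$$

Here we use homogeneity, and the fact that a running history has positive likelihood in every model of $J$. The remainder after $t$ steps is at most the $q$-weighted probability that the phase is still running, which tends to zero by Assumption 1.

The law of the trajectory does not depend on $q$. Smoothing both sides therefore yields

$$\mathrm{Reg}^\pi(s,q)=\mathbb E^\pi_{j_0}\sum_t\mathsf Mg(s_t,a_t,q_t). \tag{8}$$

Shifting the product Laplace density by a vector $y$ changes it by a factor between $e^{-|y|/\delta}$ and $e^{|y|/\delta}$. During epoch $i$, Proposition 1(a) and $q_{t,j_0}=1$ give

$$\sum_{\theta\in J}|\log q_{t,\theta}-\log\hat q_\theta|\le K(3i+2)\eta .$$

Put $b=K\eta/\delta=1/(30L)$. Since $g\ge0$, it follows that

$$e^{-(3i+2)b}G(s_t,a_t)\le\mathsf Mg(s_t,a_t,q_t)\le e^{(3i+2)b}G(s_t,a_t). \tag{9}$$

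For every policy and starting state, $\mathrm{Reg}^\pi\le|q|$. By (8) and (9), the expected sum of $G$ over epoch $0$ is thus at most $e^{2b}|q|$. Epoch $i$ is epoch $0$ of a continuation policy. So by Proposition 1(a), the expected sum of $G$ over epoch $i$ is at most $2^{-i}e^{2b}|q|$.

For $i<L$, both factors in (9) are within $e^{1/10}-1<1/9$ of $1$. Therefore

$$|\mathrm{Reg}^\pi-C^\pi|\le\tfrac19C^\pi+\sum_{i\ge L}2^{-i}e^{(3i+4)b}|q|\le\tfrac19C^\pi+\kappa,\qquad\kappa=3e^{-L/2}|q| .$$

Applying this to both $\sigma$ and $\pi$ gives

$$\mathrm{Reg}^\sigma\le\tfrac{10}9C^\sigma+\kappa\le\tfrac{10}9C^\pi+\kappa\le\tfrac54(\mathrm{Reg}^\pi+\kappa)+\kappa .$$

Hence $\mathrm{Reg}^\pi\ge\frac45\mathrm{Reg}^\sigma-\frac95\kappa$, which implies the claim. ∎

### B.3 Proof of Proposition 3

For $i\le L$, the operator $\mathsf M^i$ multiplies $q$ by a random vector $Z$, the coordinatewise product of $i$ independent copies of $\zeta$. From $\mathbb Ee^{az_\theta}=(1-a^2\delta^2)^{-1}$ we obtain

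$$\mathbb EZ_\theta=1,\qquad\max\{\mathbb EZ_\theta^2,\ \mathbb EZ_\theta^{-1}\}\le e^{3L\delta^2}\le1+4\varepsilon^2/L\le2. \tag{10}$$

Fix $k$, $J$ and $s$. On vectors $r$ with support $J$, define

$$d_i(r)=\max\Big\{0,\ \sup_\pi\mathcal P_J^\pi\mathsf M^iU_{k-1}(s,r)-\mathsf M^iU_k(s,r)\Big\}.$$

Admissibility gives $d_i(r)\le|r|$.

Fix $i<L$, and put $f=\mathsf M^iU_{k-1}$, $u=\mathsf M^iU_k$ and $F=\sup_\pi\mathcal P_J^\pi f$. Every $\sigma\in\mathcal M(J,f)$ has $(J,\sigma)\in\mathcal M_k$. By (2) and (3), $u\ge\mathcal P_J^\sigma f$ everywhere. Consequently $\mathrm{Reg}^\sigma\ge\mathsf M(F-u)$.

Suppose $\mathrm{sp}_J(r)\le5L$. For every $\pi$, equation (2) and Proposition 2 give, at $(s,r)$,

$$\mathcal P_J^\pi\mathsf Mf-\mathsf Mu=\mathsf M(F-u)-\mathrm{Reg}^\pi\le\tfrac15\mathsf M(F-u)+6e^{-L/2}|r| .$$

Let $\chi(r)$ indicate that $\mathrm{sp}_J(r)>5L$. Then, for every $r$ with support $J$,

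$$d_{i+1}(r)\le\tfrac15\mathsf Md_i(r)+\big(6e^{-L/2}+\chi(r)\big)|r|. \tag{11}$$

Now suppose $\mathrm{sp}_J(q)\le L$. If $\chi(q\odot Z)=1$, then $|\log Z_\theta|>2L$ for some $\theta$. By (10) and Markov's inequality, this has probability at most $3Ke^{-2L}$. Cauchy–Schwarz then gives

$$\mathbb E\big[\chi(q\odot Z)\,|q\odot Z|\big]\le\sqrt{6K}\,e^{-L}|q| .$$

Unrolling (11) and using $\mathbb E|q\odot Z|=|q|$, we conclude that

$$d_L(q)\le\Big(5^{-L}+\tfrac54\big(6e^{-L/2}+\sqrt{6K}e^{-L}\big)\Big)|q|\le12Ke^{-L/2}|q| .\qquad∎$$

### B.4 Proof of Theorem 1

Run an arbitrary policy $\pi$ with $\theta\sim p$. For the analysis, cut its trajectory into at most $n$ phases as follows. At a history where a phase is about to begin, let $q_\theta$ be the joint probability of that history and of model $\theta$. Set $q_\theta=0$ if $\theta$ was discarded earlier along the history. If $q\neq0$, use

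$$J=\{\theta:q_\theta\ge\tau|q|\}$$

for the next phase and discard the other models. The set $J$ is nonempty, and $\mathrm{sp}_J(q)\le\log(1/\tau)\le L$.

Count only the reward earned in the first $n$ phases while the true model has not been discarded. Reward goes uncounted in two ways.

*The true model is discarded.* For fixed $\theta$, the histories at which $\theta$ is first discarded are disjoint events, and each has $q_\theta<\tau|q|$. Summing over these histories and over $\theta$ bounds the probability by $K\tau=\varepsilon/10$.

*The phases run out.* Let $m_j$ be the total weight $|q|$ of the histories that complete phase $j$ away from $\bot$. This sequence is nonincreasing. Discarding models cannot increase $\Phi$, and $\Phi(p)\le K/2$. Proposition 1(b) therefore gives $\sum_jm_j\le3K/(\tau\nu)$, so $m_n\le\varepsilon/10$.

In either case the expected remaining reward is at most $1$. The expected counted reward is thus at least $\sum_\theta p_\theta V_\theta^\pi-\varepsilon/5$.

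Write $W_k=\mathsf M^LU_k$. Consider the start of a phase with $k$ phases remaining, and let $\pi'$ be the continuation of $\pi$. Monotonicity and Proposition 3 give

$$W_k(s,q)\ge W_k(s,q^J)\ge\mathcal P_J^{\pi'}W_{k-1}(s,q)-12Ke^{-L/2}|q| .$$

For each $k$, the weights $|q|$ of these histories sum to at most $1$. Sum over histories and telescope over $k$. Using $W_0=0$ and (1), we get

$$W_n(s_{\rm in},p)\ge\sum_\theta p_\theta V_\theta^\pi-\varepsilon/5-\varepsilon/10 .$$

Finally, the Lipschitz property and (10) give

$$|W_n(s_{\rm in},p)-U_n(s_{\rm in},p)|\le\sum_\theta p_\theta\,\mathbb E|Z_\theta-1|\le2\varepsilon/\sqrt L\le\varepsilon/10 .$$

Taking the supremum over $\pi$ proves the inequality. The policy that follows the maximizers in (3), and then plays a fixed action, earns at least $U_n(s_{\rm in},p)$, because uncounted rewards are nonnegative. ∎

### B.5 Proof of Theorem 2

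The machine of Section 5.1 has dimension at most

$$(n+1)\cdot\max_k|\mathcal M_k|\cdot(3/\rho)^K\cdot N^K=(K/\varepsilon)^{O(K)} .$$

Its operations do not depend on the prior.

**Accuracy of one update.** Measuring $|\psi_x\rangle$ returns an outcome at circular distance $d>0$ from $x$ with probability

$$N^{-2}\Big|\sum_{m<N}e^{\mathrm imd}\Big|^2\le\frac{\pi^2}{N^2d^2}.$$

The outcomes are spaced $2\pi/N$ apart. The probability of a circular error above $\rho$ is therefore at most

$$\frac{2\pi^2}{(N\rho)^2}+\frac{\pi}{N\rho}\le\frac4{N\rho}\le\frac\rho K .$$

Consider a phase that starts with cover point $\hat p$ and pair $(J,\sigma)$. Put $q_\omega=\hat p^J\odot\Lambda(\omega)$, and put $p_\omega=q_\omega/|q_\omega|$ when $q_\omega\ne0$. Terms with $q_\omega=0$ are omitted below. Let $\hat p'$ be the next cover point. Its law given $\omega$ does not depend on the true model.

Suppose $\omega$ does not reach epoch $L$. Then $|x_\theta|\le3L\eta\le1$ for all $\theta\in J$, so a circular error of at most $\rho$ is an ordinary error of at most $\rho$. With probability at least $1-\rho$, this accuracy holds for all registers.

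Replacing $\hat x$ by $x$ in (5) gives a multiple of $q_\omega$. On the event of accurate measurements, the normalization of (5) is therefore within $e^{2\rho}-1\le4\rho$ of $p_\omega$. Hence $|\hat p'-p_\omega|\le5\rho$.

We have $\sum_\omega w^\sigma(\omega)|q_\omega|\le1$. By Proposition 1(a), the phases that reach epoch $L$ contribute at most $2^{-L}$ to this sum, and $2^{-L}\le\rho$ by (1). Distances in the simplex are at most $2$, so

$$\sum_\omega w^\sigma(\omega)\,|q_\omega|\;\mathbb E\big[|\hat p'-p_\omega|\ \big|\ \omega\big]\le5\rho+2\rho+2\rho=9\rho. \tag{12}$$

**Accumulated error.** Let $\alpha_k(s,\hat p)$ list the machine's expected total rewards in the $K$ models when it starts line 2 of Algorithm 1 with $(k,s,\hat p)$. The machine induces a randomized history-dependent policy, so $\alpha_k\in[0,1]^K$. We claim that

$$\hat p\cdot\alpha_k(s,\hat p)\ge U_k(s,\hat p)-18k\rho. \tag{13}$$

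This is clear for $k=0$ and for $s=\bot$. Assume it for $k-1$. Both $U_{k-1}$ and the linear function given by $\alpha_{k-1}$ are $1$-Lipschitz, so

$$p_\omega\cdot\alpha_{k-1}(s_\omega,\hat p')\ge U_{k-1}(s_\omega,p_\omega)-18(k-1)\rho-2|\hat p'-p_\omega| .$$

Multiply by $w^\sigma(\omega)|q_\omega|$, average over $\hat p'$, and sum over $\omega$. Then add the $\hat p^J$-weighted reward of the phase. By (12),

$$\hat p\cdot\alpha_k(s,\hat p)\ge\hat p^J\cdot\alpha_k(s,\hat p)\ge\mathcal P_J^\sigma U_{k-1}(s,\hat p)-18k\rho .$$

The pair $(J,\sigma)$ attains $U_k(s,\hat p)$, which proves (13).

Rounding the prior to $\phi(p)$ costs at most $2\rho$ more. By Theorem 1, the agent's value is at least

$$U_n(s_{\rm in},p)-20n\rho\ge V^\star(p)-\tfrac25\varepsilon-\tfrac12\varepsilon .$$

This proves (a).

**All models at once.** Let $V^\pi=(V^\pi_\theta)_{\theta\in\Theta}$. Part (a) gives

$$\min_p\max_{\hat p}\ p\cdot\big(\alpha_n(s_{\rm in},\hat p)-V^\pi\big)\ge-\varepsilon .$$

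The cover is finite. By the minimax theorem, some distribution over cover points satisfies $\mathbb E\,\alpha_n(s_{\rm in},\hat p)\ge V^\pi-\varepsilon\mathbf 1$ coordinatewise. The corresponding mixture of initial states proves (b). ∎

### B.6 Proof of Theorem 3

Let $d=\lfloor K/2\rfloor$ and $M=\lfloor\varepsilon^{-1/2}\rfloor+1$. Let $X$ consist of $M$ equally spaced points from $-1$ to $1$, and take $\mathcal A=X$. The models are the pairs $(i,b)\in[d]\times\{\pm1\}$, with the uniform prior. If $K$ is odd, add one model of prior weight zero. Model $(i,b)$ behaves as follows.

1. From $s_{\rm in}$, it moves to the state $x\in X^d$ with probability $(1+bx_i)/M^d$.
2. From $x$, it moves to a fixed blank state.
3. From the blank state, it moves to a state labeled $i$.
4. There, action $a$ leads to a winning state with probability $1-(a-b)^2/4$, and otherwise to $\bot$.
5. The winning state pays $1$ and leads to $\bot$. All other rewards are zero.

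Under the prior, $(x,i)$ is uniform and $\mathbb E[b\mid x,i]=x_i$. The Bayes-optimal action is therefore $a=x_i$, and an agent loses exactly $\mathbb E(a-x_i)^2/4$. The quantity $E=(M-1)(a-x_i)/2$ is an integer. For an $\varepsilon$-Bayes-optimal agent, $\mathbb EE^2\le\varepsilon(M-1)^2\le1$.

Let $Q$ be the memory on arrival at the blank state. Given $x$, its state does not depend on the model. For each fixed $i$, the action $a$ is the outcome of a measurement of $Q$.

Write $\mathbb H_i$ and $\mathbb E_i$ for entropy and expectation given $i$. Gibbs' inequality gives

$$\mathbb H_i(x_i\mid a)\le\mathbb H_i(E)\le\mathbb E_iE^2+\log\sum_{m\in\mathbb Z}e^{-m^2}\le\mathbb E_iE^2+1 .$$

We use Holevo's bound (1973): a measurement of $Q$ reveals at most $I(Y;Q)$ about a classical variable $Y$, and $I(Y;Q)\le\log D$. The coordinates of $x$ are independent, so the chain rule and data processing give

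$$\log D\ge I(x;Q)\ge\sum_{i=1}^dI(x_i;Q)\ge\sum_{i=1}^d\big(\log M-\mathbb E_iE^2-1\big)\ge d(\log M-2).$$

Since $M\ge\varepsilon^{-1/2}$, the theorem follows. ∎

### B.7 Proof of Proposition 4

We use the following result (Braverman, Garg and Woodruff, 2020; Braverman, Garg and Zamir, 2021). Let $\beta=O(m^{-1/2})$. Suppose a read-once branching program on $m$ independent tosses distinguishes heads probability $\frac12+\beta$ from $\frac12-\beta$, with success probability at least $2/3$ in each case. Then its width is $m^{\Omega(1)}$.

Take $\beta=2/\sqrt m$ and let the two equally likely models be the two biases. For $m$ steps, the state shows the time and the latest toss. The agent then guesses the model, and a correct guess leads to a state that pays $1$ and terminates. The horizon is $H=m+O(1)$.

By Hoeffding's inequality, majority vote errs with probability at most $e^{-8}$. A $\frac1{10}$-Bayes-optimal classical agent with $D$ states therefore has average error below $0.11$. Fix its random choices at each timestep so that the average error does not increase. The result is a read-once branching program of width at most $2D$ with error below $0.22$ in each model. Hence $D\ge H^{\Omega(1)}$. ∎
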